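# Tight Bounds on the Cost of Exact Gradients in Sigmoid-Type Networks with Two-Timescale Parameter Freezing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two-timescale federated learning freezes a fraction $\gamma$ of the parameters for many rounds, and its energy model assumes that the cost of a local gradient shrinks by the factor $1-\gamma$. Since the frozen weights and the local data stay fixed, precomputation might deliver this saving or a larger one. We determine what it can deliver for exact gradients of fully connected networks with equal widths, squared loss, and activations such as sigmoid, tanh and SiLU. Programs use real arithmetic, exponentials, logarithms and branching. Precomputation, comparisons and linear operations with algebraic coefficients are free. Suppose that $d\ge2$ hidden layers follow the first unfrozen parameter. For every width and batch size, and almost all frozen weights and data, the optimal cost is of order $d$ times the sum of one layer's matrix multiplication rank and activation cost. The number of unfrozen parameters plays no further role. If an exponential costs at least five multiplications, then for these three activations a single unfrozen first-layer parameter costs, per sample on large batches, at least $(L-2)/(3L+1)$ times the full gradient of a network with $L$ hidden layers. The proof uses Ax's theorem to find a forward pass inside every program. We also show that the bounds fail for ReLU and polynomial activations.

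## I. Introduction

Federated learning (FL) trains a shared model on data that remain on mobile devices [2]. In each round, a device spends energy to compute a gradient and to transmit it. Sparsification [3] and quantization [4] reduce only the second expense. Pruning [5] reduces both, but it deletes parameters. Parameter freezing [6] keeps every parameter and stops updating some of them.

Ouyang, Liu and Liu [1] combine freezing with power control on two timescales. A device ranks individual parameters by a stability score and freezes a fraction $\gamma$ of them for a frame of many slots. Its computation latency and energy per slot are modeled as

$$
\tau^{\rm cmp}=\frac{(1-\gamma)cB}{f},\qquad E^{\rm cmp}=\frac{\alpha}{2}(1-\gamma)cBf^2, \tag{1}
$$

where $c$ is the number of cycles per sample, $B$ the batch size, $f$ the clock frequency and $\alpha$ a chip constant. The advantage over sparsification and quantization reported in [1] is attributed to this saving in computation.

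Note that a frozen weight, unlike a pruned one, still affects the loss. It is well understood that backpropagation traverses every layer after the first trainable one, and that a frozen prefix can be cached [7]–[9]. This is a fact about one algorithm. Two timescales leave room for others, because the frozen weights and the data can be processed once and used throughout a frame. For a ReLU network with one unfrozen parameter, for example, a precomputed table gives the exact derivative with one multiplication (Section V).

The lower bounds we know of do not limit this possibility. The classical bounds for evaluation with preconditioning count independent coefficients [10]–[12]. They give order $m^2$ for one product with a fixed $m\times m$ matrix, but cannot exceed the number of weights plus data entries. Hu et al. [13] give conditional lower bounds for low-rank adaptation of attention. The closest work is that of Saha, Xu, Ye and Yu [14]. They show that circuits with exponential and logarithm gates need the work of one matrix product per attention head to evaluate a transformer, up to a subpolynomial factor. Their reduction supplies the matrices to be multiplied as inputs. Under freezing, all matrices and data are known in advance, and the program may have just one real input and one real output.

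Two questions therefore arise. (1) Can matrix multiplication be recovered from a program for a function of one variable? (2) Can the cost be determined up to a constant, although the cost of matrix multiplication is unknown and batches can be pipelined across layers? We answer both for exact gradients, in the network and cost model of Section II. Our contributions are the following.

- **Every batch size.** If $d\ge2$ hidden layers follow the first unfrozen parameter, the optimal cost is $\Theta(d(R(m,B)+\kappa mB))$ for almost all frozen weights and data. Here $m$ is the width, $R(m,B)$ is the rank of one layer's matrix product, and $\kappa$ is the cost of an exponential.
- **Cost per sample.** For large batches and $\kappa$ above an explicit constant, our bounds differ by a factor that tends to three as $d$ grows. In a deep network, freezing all parameters but one in the first layer then saves at most about two thirds of the cost.
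- **Limits of the linear model.** Under the same conditions, and up to a constant factor and a few layers, no mask improves on (1) and masks that freeze a prefix attain it. Masks that leave part of the first layer active also face a limit on participation that does not depend on $\gamma$.

The proof builds on earlier ideas. Lemma 2 is a form of Risch's structure theorem [16], which we derive from Ax's theorem [15]. Differential algebra was applied to programs with exponentials and logarithms in [17]. Extracting the quadratic part of a program is due to Strassen [18], and [14] extends it to these gates. Differentiating the constants of a program is an infinitesimal form of the counting in [10]–[12]. Cutting a computation into segments follows Hong and Kung [19], and the upper bounds follow Baur and Strassen [20]. The new steps are Lemmas 3 and 4.

Section II describes the model, and Section III states the results. Section IV proves the lower bounds. Section V examines the assumptions, and Section VI concludes.

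## II. System Model

This section specifies the local task of one device and the operations available to it.

### A. Two-Timescale Structure

The device holds inputs $X_0\in\mathbb R^{m\times B}$ and labels $y\in\mathbb R^B$. Its network has $L$ hidden layers of width $m$:

$$
Z_l=W_lX_{l-1}+\beta_l\mathbf 1^{\top},\qquad X_l=\sigma(Z_l),\qquad 1\le l\le L. \tag{2}
$$

The predictions are $\hat y=X_L^\top v$, and the loss is $F=\frac1{2B}\|\hat y-y\|^2$. There are $D=Lm(m+1)+m$ parameters. We regard $v$ as layer $L+1$.

A *mask* is a nonempty set $\mathcal A$ of active parameters, with freezing percentage $\gamma=1-|\mathcal A|/D$. If $j$ is the first layer that meets $\mathcal A$, the *live depth* is $d=L-j$. The frozen values and the data form the *environment*.

- **Per frame:** The device sees the mask and the environment, and prepares a program at no charge.
- **Per slot:** The program receives the active parameters and returns $\partial F/\partial w$ for all $w\in\mathcal A$.

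**Assumption 1.** *(Activation): $\sigma(z)=p(e^z)+zq(e^z)$, where $p,q$ are rational functions over $\mathbb Q$ with no pole in $(0,\infty)$. The functions $\sigma'$ and $\sigma''$ are linearly independent.*

The last condition excludes only affine functions and those of the form $a_0+a_1e^{a_2z}$. The assumption covers sigmoid, tanh, SiLU and Mish. It also covers $z/(1+e^{-rz})$ for integers $r\ge1$, which converges uniformly to ReLU as $r\to\infty$.

### B. Computation Model

**Definition 1.** *(Program): A program is a finite tree of instructions on real numbers. It may use arbitrary real constants.*

- *Addition, subtraction, multiplication by a real algebraic constant, and branching on a sign are free.*
- *Every other multiplication or division costs $1$.*
- *An exponential or a logarithm costs $\kappa\ge1$.*

This is the multiplicative cost of algebraic complexity [12], extended by exponentials and logarithms. The constants may depend in any way on the environment, and even on earlier slots. Lower bounds remain valid when the free instructions are charged.

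Let $C(\mathcal A,B)$ be the least cost that suffices for every environment and every input. Gradients of sub-batches can be averaged for free, so $C$ is subadditive in $B$. Hence the *cost per sample*

$$
c(\mathcal A)=\lim_{B\to\infty}C(\mathcal A,B)/B
$$

exists. It corresponds to $(1-\gamma)c$ in (1). We say that a lower bound holds *almost everywhere* if, for Lebesgue-almost every environment, every program pays it on almost every input.

Fix $c_\sigma\ge2$ such that one exponential and $c_\sigma$ multiplications or divisions suffice to compute $\sigma(z)$ and then $a\sigma'(z)$ for a given $a$. One can take $c_\sigma=3$ for sigmoid and tanh, and $c_\sigma=4$ for SiLU.

### C. Cost of a Matrix Product

Let $H$ and $\Xi$ be matrices of indeterminates, of sizes $m\times m$ and $m\times n$. The *rank* $R(m,n)$ is the least number of products $P(H)Q(\Xi)$ of real linear forms whose span contains the entries of $H\Xi$.

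We also need a variant. Let $M(m,n)$ be the least number of products $P(H,\Xi)Q(H,\Xi)$ of real linear forms that, together with all quadratic forms in $H$ alone, span a space containing the entries of $H\Xi$. The bilinear part of such a product is a sum of two products of the first kind. The entries of $H\Xi$ are linearly independent modulo forms in $H$. Thus

$$
R(m,n)/2\le M(m,n)\le R(m,n),\qquad M(m,n)\ge mn. \tag{3}
$$

Since $M$ is subadditive in $n$, we may define

$$
\mu=\lim_{n\to\infty}\frac{M(m,n)}n=\inf_n\frac{M(m,n)}n\ge m. \tag{4}
$$

## III. Complexity Analysis

We first determine the cost of a mask and then apply the result to the energy model.

### A. Cost of a Mask

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal A$ have live depth $d\ge2$. For all $m,B\ge1$ and $\kappa\ge1$, with $R=R(m,B)$,*

$$
\frac d{21}\,(R+\kappa mB)\le C(\mathcal A,B)\le(d+1)\big(3R+(\kappa+c_\sigma)mB\big)+3mB. \tag{5}
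$$

*The lower bound holds almost everywhere.*

*Proof.* See Section IV for the lower bound and Appendix A for the upper bound. ∎

The two sides of (5) differ by a factor bounded in terms of $\sigma$ alone. Caching the frozen prefix and running backpropagation with optimal matrix products is therefore optimal up to a constant. Freezing more parameters behind the first active one changes only that constant.

The theorem is also informative when all instructions are charged. Let $\omega$ be the exponent of matrix multiplication, so that $R(m,m)\ge m^\omega$ [12]. For $B=m$ and fixed $\kappa$, the total operation count lies between $\Omega(dm^\omega)$ and $O(dm^{\omega+\varepsilon})$ for every $\varepsilon>0$.

The constants are much closer for the cost per sample.

**Theorem 2.** *Let Assumption 1 hold and let $\kappa\ge3+c_\sigma/2$. Put $c_\star=\mu+(\kappa-2)m$. Every mask satisfies*

$$
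(d-1)c_\star\le c(\mathcal A)\le(3d+4)c_\star. \tag{6}
$$

*For each $B$, the lower bound $(d-1)c_\star B$ holds almost everywhere.*

*Proof.* See Section IV and Appendix A. ∎

For sigmoid, tanh and SiLU, it is enough that $\kappa\ge5$. The unknown quantity $\mu$ cancels when two masks are compared.

**Corollary 1.** *Under the conditions of Theorem 2, let $L\ge3$ and let $c_0$ be the cost per sample without freezing.*

1. *If some first-layer parameter is active, then*
$$c(\mathcal A)\ge\frac{L-2}{3L+1}\,c_0 .$$
2. *Every mask satisfies*
$$c(\mathcal A)\ge\frac{(1-\gamma)L-3}{3L+1}\,c_0 .$$
3. *If every layer after the first active one is entirely active, then*
$$c(\mathcal A)\le\frac{3(1-\gamma)L+4}{L-2}\,c_0 .$$

*Proof.* The full mask has $d=L-1$, so $(L-2)c_\star\le c_0\le(3L+1)c_\star$. In part 1, $d=L-1$ as well. In part 2, the inequalities $(1-\gamma)Lm(m+1)\le|\mathcal A|\le(d+2)m(m+1)$ give $d\ge(1-\gamma)L-2$. In part 3, $|\mathcal A|\ge dm(m+1)+m$ gives $d\le(1-\gamma)L$. Now apply (6). ∎

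Parts 2 and 3 show that the linear law (1) is essentially the best possible. Part 1 shows that scattered masks do not follow it as $\gamma\to1$. For instance, if each parameter is frozen independently with probability $\gamma$, part 1 applies with probability $1-\gamma^{m(m+1)}$. A sparsifying device, which computes the entire gradient, then pays at most $(3L+1)/(L-2)$ times as much per sample.

### B. Energy and Participation

Let $\tau_0$ be the deadline of a slot and $\overline E$ the average energy budget per slot. As in (1), running $\Phi'$ cycles at frequency $f$ takes time $\Phi'/f$ and energy $\frac\alpha2\Phi'f^2$.

**Corollary 2.** *Let Assumption 1 hold and $L\ge3$. Suppose that each unit of cost takes at least $\chi>0$ cycles and that, for a given batch size, the cycle count depends only on the mask. Put*

$$\Phi=\chi(L-1)\big(R(m,B)+\kappa mB\big)/21 .$$

*If every mask leaves a first-layer parameter active, the long-run fraction of slots in which the device delivers an exact gradient is at most $2\overline E\tau_0^2/(\alpha\Phi^3)$. This holds for all freezing percentages, transmit powers and clock frequencies.*

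*Proof.* By Theorem 1, a successful slot uses $\Phi'\ge\Phi$ cycles. The deadline forces $f\ge\Phi'/\tau_0$. The slot therefore consumes at least $\alpha\Phi^3/(2\tau_0^2)$. ∎

Under (1), by contrast, computation ceases to restrict participation as $\gamma\to1$.

## IV. Proof of the Lower Bounds

We first reduce to one variable. We then show that every program passes through all later preactivations in layer order. Finally, we extract a matrix product from each segment of the program. Throughout, $d\ge2$.

### A. Reduction to One Variable

Let $u$ be an active weight or bias of neuron $i_0$ in layer $j$. A dot denotes $\partial/\partial u$. A *node* is a triple $\nu=(l,i,b)$ of layer, neuron and sample, and $Z_\nu,X_\nu$ are the corresponding entries in (2). Let $\mathcal N$ be the set of the $dmB$ nodes with $j<l\le L$. Define

$$\psi(z)=e^z\big(p'(e^z)+zq'(e^z)\big).$$

**Lemma 1.** *For almost all parameters and data, the entries of $W_{j+2},\dots,W_L$ are algebraically independent over $\mathbb Q$, and the following quantities are nonzero for all rational arrays $\rho,\lambda$.*

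*(G1) The sum $\sum_{l\ge j}\sum_{i,b}\rho_{l,i,b}\dot Z_{l,i,b}$, provided that $\rho_\nu\ne0$ for some $\nu\in\mathcal N$.*

*(G2) The sum*
$$\sum_{j<l<L}\ \sum_{i,i',b}\rho_{l+1,i,b}\,W_{l+1}[i,i']\,\lambda_{l,i',b}\,\psi(Z_{l,i',b}),$$
*provided that one of its products $\rho_{l+1,i,b}\lambda_{l,i',b}$ is nonzero.*

*(G3) The derivative*
$$\frac{\partial}{\partial u}\sum_{i,b}(\hat y_b-y_b)\,v_i\,\lambda_{L,i,b}\,\psi(Z_{L,i,b}),$$
*provided that some $\lambda_{L,i,b}$ is nonzero.*

*Proof.* See Appendix B. ∎

By Fubini's theorem, for almost every environment these conclusions hold at almost every input. Fix such an environment and any program.

Almost every input has a neighborhood on which the program follows a single path. Indeed, on a connected open set of inputs that reach a test, the tested value is analytic. It therefore vanishes identically or only on a null set, and the claim follows by induction on the tree.

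Take an input with both properties. Fix all its coordinates except $u$, and let $u$ vary in a small open interval $I$. We obtain a program without branching whose values are analytic on $I$ and which computes $\dot F$. It suffices to bound its cost. The quantities (G1)–(G3) are now nonzero functions on $I$.

### B. Every Program Contains a Forward Pass

Let $\mathcal M$ be the fraction field of the real analytic functions on $I$. We use the following case of Ax's theorem [15, Theorem 3].

*If $a_1,\dots,a_n$, with $n\ge1$, are analytic on $I$ and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(a_1,e^{a_1},\dots,a_n,e^{a_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.*

We also use *derivations*, that is, additive maps of a field that obey the product rule. In characteristic zero, a derivation extends uniquely to a larger field once its values on a transcendence basis are chosen, and these values are arbitrary [21, Ch. VIII]. In particular, a derivation vanishes on every element that is algebraic over its kernel. Our derivations are purely algebraic and need not obey the chain rule for the exponential.

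**Definition 2.** *(Tower): Let $a_1,\dots,a_n$ be analytic on $I$. Their span is $\mathbb R+\sum_k\mathbb Qa_k$. Their field consists of the elements of $\mathcal M$ that are algebraic over $\mathbb R(u,a_1,e^{a_1},\dots,a_n,e^{a_n})$. The sequence is a tower if each step is assigned one of two types:*

- *exponential: $a_k$ lies in the field of its predecessors, and the generator of the step is $e^{a_k}$;*
- *logarithmic: $e^{a_k}$ lies in that field, and the generator is $a_k$.*

*A step is new if $a_k$ lies outside the span of its predecessors.*

The field contains $a$ and $e^a$ for every $a$ in the span. A step that is not new therefore changes neither the span nor the field.

**Lemma 2.** *The generators of the new steps of a tower form a transcendence basis of its field over $\mathbb R(u)$.*

*Proof.* Suppose there are $n$ new steps. By induction, the field is algebraic over the field generated by $\mathbb R(u)$ and their $n$ generators. The corresponding $a_k$ are independent over $\mathbb Q$ modulo constants. By Ax's theorem, the transcendence degree over $\mathbb R(u)$ is at least $n$. ∎

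We attach a tower to the program. It starts with the $B$ exponential steps $Z_{j,i_0,b}$, which are affine in $u$ and are not charged. It continues with the argument of each exponential instruction and the result of each logarithm instruction, in order of execution.

Let $U_s$ and $\mathbb K_s$ be the span and the field after $s$ instructions. All values computed so far lie in $\mathbb K_s$. The field $\mathbb K_0$ contains $Z_\nu$, $e^{Z_\nu}$ and $X_\nu$ for every node of layer $j$.

By (G1), the functions $Z_\nu$, $\nu\in\mathcal N$, are independent over $\mathbb Q$ modulo $U_0$. Let $\mathcal Z$ be the rational vector space with this basis, and put

$$V_s=U_s\cap\mathcal Z .$$

Then $V_0=0$. The dimension of $V_s$ grows only at exponentials and logarithms, and by at most one each time. An element of $\mathcal Z$ *involves* $\nu$ if its coefficient at $Z_\nu$ is nonzero.

**Lemma 3.** *(a) If an element of $V_s$ involves $(l,i,b)$, then $Z_{l',i',b}\in V_s$ for all $j<l'<l$ and all $i'$.*

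*(b) At the end of the program, $V_s=\mathcal Z$.*

*Proof.* We first construct a derivation. Let $\mathcal N'\subseteq\mathcal N$ contain, with each of its nodes, all nodes of $\mathcal N$ in lower layers of the same sample. Suppose that $Z_\nu\notin U_s$ for some $\nu\in\mathcal N'$.

Append the functions $Z_\nu$, $\nu\in\mathcal N'$, layer by layer to the tower at time $s$, as exponential steps. At least one of them is new. Let $\nu^*$ be the last new one, and let $U'$ and $\mathbb K'$ be the span and field of its predecessors. By Lemma 2, the field of the extended tower has a derivation $\partial$ that vanishes on $\mathbb K'$ and fixes $e^{Z_{\nu^*}}$.

For each $\nu\in\mathcal N'$ we have $Z_\nu=\lambda_\nu Z_{\nu^*}+a_\nu$ with $\lambda_\nu\in\mathbb Q$ and $a_\nu\in U'$. The elements $Z_{\nu^*}$, $a_\nu$ and $e^{a_\nu}$ lie in $\mathbb K'$. Hence $\partial$ vanishes on $\mathbb K_s$, and

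$$
\partial Z_\nu=0,\qquad \partial e^{Z_\nu}=\lambda_\nu e^{Z_\nu},\qquad \partial X_\nu=\lambda_\nu\psi(Z_\nu)\qquad(\nu\in\mathcal N'). \tag{7}
$$

Here $\lambda_{\nu^*}=1$. Set $\lambda=0$ outside $\mathcal N'$.

(a) Let $z\in V_s$. Let $\mathcal N'$ consist of the nodes of $\mathcal N$ that lie strictly below a node of the same sample involved in $z$. If the claim fails, we obtain (7). Choose a node with $\lambda_{l,i',b}\ne0$.

If $z$ involves a node $(l+1,i,b)$, put $z'=z$. Otherwise $(l+1,1,b)\in\mathcal N'$, and we put $z'=Z_{l+1,1,b}$. In both cases $\partial z'=0$. Now expand each preactivation in $z'$ by (2) and apply (7). This shows that $\partial z'$ is the sum (G2), with $\rho$ the coefficient array of $z'$. That sum is nonzero, a contradiction.

(b) If the claim fails, we obtain (7) with $\mathcal N'=\mathcal N$ and $\partial\dot F=0$. Applying (G2) to $\partial Z_{l+1,1,b}=0$ shows that $\lambda$ vanishes below layer $L$.

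By the chain rule, $\dot Z_{L,i,b}$ is a rational function over $\mathbb R$ of the $Z_\nu$ and $e^{Z_\nu}$ in layers $j,\dots,L-1$. Hence $\partial\dot Z_{L,i,b}=0$. Moreover $\partial\sigma'(Z_\nu)=\lambda_\nu\psi'(Z_\nu)$, because the operators $\frac{\partial}{\partial z}+t\frac{\partial}{\partial t}$ and $t\frac{\partial}{\partial t}$ commute on $\mathbb Q(z,t)$.

Put $\phi_b=\sum_iv_i\lambda_{L,i,b}\psi(Z_{L,i,b})$. We have shown that $\partial\hat y_b=\phi_b$ and $\partial\dot{\hat y}_b=\dot\phi_b$. Since $B\dot F=\sum_b(\hat y_b-y_b)\dot{\hat y}_b$,

$$0=B\,\partial\dot F=\frac{\partial}{\partial u}\sum_b(\hat y_b-y_b)\phi_b .$$

This contradicts (G3). ∎

Lemma 3 already forces $dmB$ exponentials or logarithms, one for each node. It also orders the work on each sample, although different samples may advance at different speeds.

### C. Cost of a Segment

The *segment* $(s,s']$ consists of instructions $s+1,\dots,s'$. A pair $(l,b)$ with $j<l<L$ is *processed* in the segment if two conditions hold:

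- no element of $V_s$ involves a node $(l,i,b)$;
- $V_{s'}$ contains $Z_{l,i,b}$ and $Z_{l+1,i,b}$ for all $i$.

**Lemma 4.** *A segment that processes at least $n\ge1$ pairs contains at least $M(m,n)-mn$ charged instructions.*

*Proof.* Select $n$ processed pairs, and call their $mn$ nodes $(l,i,b)$ *selected*. Put $\mathbb K=\mathbb K_{s'}$. It contains $Z_\nu$, $e^{Z_\nu}$ and $X_\nu$ for every selected node.

*Step 1: The selected $X_\nu$ are algebraically independent over $\mathbb K_s$.*

Append all $Z_\nu$, $\nu\in\mathcal N$, layer by layer to the tower at time $s$. Each selected step is new, since otherwise an element of $V_s$ would involve its node. By Lemma 2, $e^{Z_\nu}$ is transcendental over the field of its predecessors. That field contains $\mathbb K_s$, $Z_\nu$ and all earlier activations.

The rational function $p(t)+Z_\nu q(t)$ is nonconstant in $t$, because $Z_\nu\notin\mathbb R$ and $p,q$ are not both constant. Hence $X_\nu$ is transcendental over the same field, which proves the claim.

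*Step 2: We vary the frozen weights and the generators together.*

The entries of $W_{j+2},\dots,W_L$ are algebraically independent over $\mathbb Q$. For each $(i,i')$, there is therefore a derivation $\partial_{ii'}$ of $\mathbb R$ that sends entry $(i,i')$ of each of these matrices to $1$ and their other entries to $0$. Extend it to $\mathbb K$ by sending $u$ and the generators of all new steps to $0$. It maps $\mathbb K_s$ into itself, because the same rule defines a derivation of $\mathbb K_s$ and the extension is unique.

For each new step $k$ inside the segment, with generator $\theta_k$, let $\partial_k$ vanish on $\mathbb R(u)$ and on the generators of the other new steps. Set $\partial_k\theta_k=\theta_k$ for an exponential step, and $\partial_k\theta_k=1$ for a logarithmic step. These derivations vanish on $\mathbb K_s$.

Introduce indeterminates $H=(H_{ii'})$ and $\zeta=(\zeta_k)$. Acting on coefficients, the operator

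$$\delta=\sum_{i,i'}H_{ii'}\partial_{ii'}+\sum_k\zeta_k\partial_k$$

is a derivation of $\mathbb K[H,\zeta]$ with $\delta H=0$ and $\delta\zeta=0$. For $x\in\mathbb K$, the element $\delta x$ is a linear form and $\delta^2x$ is a quadratic form. For $x\in\mathbb K_s$, both are forms in $H$ alone. For $x\ne0$, put

$$
\Lambda(x)=\delta\Big(\frac{\delta x}x\Big)=\frac{\delta^2x}x-\frac{(\delta x)^2}{x^2}. \tag{8}
$$

Then $\Lambda(xx')=\Lambda(x)+\Lambda(x')$. Thus $a\mapsto\Lambda(e^a)$ is $\mathbb Q$-linear on $U_{s'}$.

*Step 3: Each charged instruction contributes one product.*

Let $\mathcal S$ be the $\mathbb K$-span of the quadratic forms in $H$ and of one product for each charged instruction in the segment:

- $\delta x\,\delta x'$ for a multiplication $xx'$;
- $\delta(x/x')\,\delta x'$ for a division $x/x'$;
- $(\delta e^a)^2$ for an exponential with argument $a$ or a logarithm with result $a$.

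We show by induction along the segment that $\delta^2x\in\mathcal S$ for every available value $x$, and that

$$
\delta^2a\in\mathcal S,\qquad\Lambda(e^a)\in\mathcal S \tag{9}
$$

for every $a$ in the current span. Both statements hold initially, since the constants, $u$, the earlier values, and all $a,e^a$ with $a\in U_s$ lie in $\mathbb K_s$.

Free instructions preserve the statements, because $\delta$ vanishes on algebraic numbers. Multiplications and divisions preserve them because

$$\delta^2(xx')=x\,\delta^2x'+x'\,\delta^2x+2\,\delta x\,\delta x' .$$

For a tower step $a$, there are three cases.

- If the step is not new, (9) is already known.
- If it is new and exponential, then $a$ is an available value and $\Lambda(e^a)=\delta\zeta_k=0$.
- If it is new and logarithmic, then $\delta^2a=\delta\zeta_k=0$. Also $e^a$ is an available value, so (8) gives $\Lambda(e^a)\in\mathcal S$.

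In each case (9) holds for $a$ and extends to the enlarged span by linearity. Equation (8) then gives $\delta^2e^a\in\mathcal S$. This completes the induction.

*Step 4: These products multiply matrices.*

For a selected node, write $Z=Z_\nu$ and $t=e^{Z}$. With $p,q$ and their derivatives evaluated at $t$,

$$\delta^2X_\nu=(p'+Zq')\,\delta^2t+q\,\delta^2Z+\delta t\,\big((p''+Zq'')\,\delta t+2q'\,\delta Z\big).$$

Since $\delta^2t=t\Lambda(t)+(\delta t)^2/t$, equation (9) shows that $\delta^2X_\nu$ is, modulo $\mathcal S$, the product of $\delta t$ and one linear form. Add these $mn$ products to $\mathcal S$, and call the result $\mathcal S'$.

For a selected pair $(l,b)$, let $x$ be column $b$ of $X_l$ and let $z$ be column $b$ of $Z_{l+1}$. Since $\delta W_{l+1}=H$, equation (2) gives

$$\delta^2z=2H\,\delta x+W_{l+1}\,\delta^2x+\delta^2\beta_{l+1}.$$

The entries of $z$ lie in $U_{s'}$, so (9) applies to them. Hence every entry of $H\,\delta x$ lies in $\mathcal S'$.

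By Lemma 2, the $\partial_k$ span the derivations of $\mathbb K$ that vanish on $\mathbb K_s$. By Step 1, such a derivation can take arbitrary values on the selected $X_\nu$. The matrix $(\partial_kX_\nu)$ therefore has rank $mn$. We can thus replace $\zeta$ by linear forms in $H$ and new indeterminates $\Xi$ so that each selected $\delta X_\nu$ becomes $\Xi_\nu$.

After this substitution, our products and the quadratic forms in $H$ span a space over $\mathbb K$ that contains the entries of $H\Xi$. The resulting identities have finitely many coefficients, all in $\mathcal M$. Evaluate them at a point of $I$ where no denominator vanishes. We obtain identities over $\mathbb R$, so the number of products is at least $M(m,n)$. ∎

### D. Summing the Segments

*Lower bound in Theorem 2.* The claim is trivial for $d\le1$. For $d\ge2$, Lemma 3(b) shows that the whole program processes all $(d-1)B$ pairs and contains at least $dmB$ instructions of cost $\kappa$. By Lemma 4 and (4), its cost is at least

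$$(d-1)B(\mu-m)+(\kappa-1)dmB\ \ge\ (d-1)c_\star B. \qquad∎$$

*Lower bound in Theorem 1.* Let $l_b(s)$ be the highest layer of sample $b$ involved in an element of $V_s$, or $j$ if there is none. By Lemma 3(a),

$$m\sum_b\big(l_b(s)-j-1\big)\le\dim V_s\le m\sum_b\big(l_b(s)-j\big).$$

The same lemma shows that the segment $(s,s']$ processes every pair $(l,b)$ with $l_b(s)<l\le l_b(s')-2$. The number of these pairs is at least

$$
\sum_b\big(l_b(s')-l_b(s)-2\big)\ge\frac{\dim V_{s'}-\dim V_s}m-3B. \tag{10}
$$

The dimension rises from $0$ to $dmB$ in unit steps. We can therefore find $\lfloor d/4\rfloor$ disjoint segments, each of which raises it by $4mB$. Each contains at least $4mB$ instructions of cost $\kappa$ and, by (10), processes at least $B$ pairs. By Lemma 4 and (3), its cost is at least both

$$R/2+(4\kappa-5)mB\qquad\text{and}\qquad4\kappa mB .$$

Averaging with weights $2/3$ and $1/3$ gives $R/3+(4\kappa-10/3)mB\ge(R+\kappa mB)/3$. For $d\ge4$ we have $\lfloor d/4\rfloor\ge d/7$, and (5) follows.

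For $d\in\{2,3\}$, use the whole program as one segment. It processes at least $B$ pairs and contains at least $2mB$ instructions of cost $\kappa$. Its cost is thus at least both $R/2+(2\kappa-3)mB$ and $2\kappa mB$. Their average is at least $(R+\kappa mB)/4$, and $1/4\ge d/21$. ∎

## V. Role of the Assumptions

One might expect that no network allows its forward pass to be skipped. The following examples show otherwise.

**Proposition 1.** *Let a single parameter $u$ be active.*

1. *For ReLU, one multiplication and $O(L\log(m+1)+\log B)$ comparisons give $\dot F$ wherever it exists.*
2. *For a polynomial activation of degree $r\ge1$, fewer than $2r^L$ multiplications suffice, for all $m$ and $B$.*
3. *Under Assumption 1 with $d=1$ and $B=1$, the cost is $O((\kappa+c_\sigma)m)$, whereas $R(m,1)=m^2$.*

*Proof.* In part 1, all preactivations are piecewise affine in $u$. For one sample, each layer cuts each existing piece into at most $m+1$ pieces. Hence $\dot F$ is piecewise affine with at most $B(m+1)^L$ pieces. Precompute them and use binary search.

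In part 2, $\dot F$ is a polynomial of degree less than $2r^L$. Precompute its coefficients and use Horner's rule.

In part 3, each preactivation of the last hidden layer is an affine function of the single activation in layer $j$ that depends on $u$. Precompute these $m$ affine functions and apply the chain rule. ∎

Thus neither Assumption 1 nor the condition $d\ge2$ can simply be dropped. Exactness also matters. With one active parameter in a bounded interval, a table approximates $\dot F$ to any fixed accuracy.

The theorems of [1] take (1) as a premise, and our results do not contradict them. We show that the premise cannot hold in general for exact gradients of differentiable losses. The experiments of [1] use convolutional networks with ReLU-type activations, which our lower bounds do not cover.

## VI. Conclusion

We have determined, up to a constant factor, the multiplicative cost of exact gradients under parameter freezing for fully connected sigmoid-type networks of equal widths and live depth at least two. Even with unlimited precomputation, the cost is governed by the position of the first active parameter. For these networks, a controller that aims to save computation energy should treat that position as a design variable, separately from the percentage that determines the upload size. It remains open whether the factor $1/3$ in Corollary 1 can be raised, and what holds for approximate gradients or ReLU networks with many active parameters.

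## Appendix

### A. Proof of the Upper Bounds

Cache $X_{j-1}$ and run backpropagation through the $d+1$ layers $j,\dots,L$. The predictions and the derivatives of $F$ with respect to $v$ and $X_L$ take $3mB$ multiplications. The activations of one layer cost $(\kappa+c_\sigma)mB$ over both passes. It remains to compute, for each layer, the product $WX$ and later the products $W^\top\Delta$ and $\Delta X^\top$, where $\Delta=\partial F/\partial Z$.

Take a representation with $M=M(m,B)$ products $P_kQ_k$. Its coefficients solve a polynomial system over $\mathbb Q$. By Tarski's transfer principle, they can be chosen real algebraic, so all the linear forms below are free to evaluate. Writing $w_h$ for the entries of $W$, we have

$$
\langle\Delta,WX\rangle=\sum_{k=1}^{M}\ell_k(\Delta)P_k(W,X)Q_k(W,X)+\sum_{h,h'}\ell_{hh'}(\Delta)\,w_hw_{h'} \tag{11}
$$

for linear forms $\ell_k$ and $\ell_{hh'}$. Thus $WX$ costs at most $M+m^4$.

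The gradients of (11) with respect to $X$ and $W$ are $W^\top\Delta$ and $\Delta X^\top$. Their entries are linear combinations of the products $\ell_kP_k$, $\ell_kQ_k$ and $(\ell_{hh'}+\ell_{h'h})w_{h'}$. Together they cost at most $2M+m^4$.

Using a rank decomposition instead removes the last sum in (11), and the three products cost $3R(m,B)$. This proves the upper bound in (5).

For (6), keep the representation with $M$ products, divide by $B$, and let $B\to\infty$. This gives

$$c(\mathcal A)\le(d+1)\big(3\mu+(\kappa+c_\sigma)m\big)+3m .$$

The condition $\kappa\ge3+c_\sigma/2$ gives $3\mu+(\kappa+c_\sigma)m\le3c_\star$. It also gives $\kappa\ge4$, so $3m\le c_\star$ by (4). ∎

### B. Proof of Lemma 1

There are countably many conditions. Each asks that a real analytic function of the parameters and data be nonzero. For algebraic independence, these functions are the nonzero rational polynomials in the weights. It therefore suffices to show that none of the functions (G1)–(G3) vanishes identically.

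First, $\psi$ is nonconstant. Otherwise, the algebraic independence of $z$ and $e^z$ would give $q'=0$ and make $tp'(t)$ constant. Since $p$ is rational, $p'=0$ as well. Then $\sigma$ would be affine, contrary to Assumption 1.

Fix a sample $b$. Let $\partial_x$ be the derivative in the direction that adds the same number to all entries of column $b$ of $X_0$. It annihilates the terms of other samples. We have

$$\partial_xZ_{l,i,b}=\sum_{i'}W_l[i,i']\,\partial_xX_{l-1,i',b},\qquad\partial_xX_\nu=\sigma'(Z_\nu)\,\partial_xZ_\nu .$$

The functions $\partial_xX_{l-1,i',b}$ do not depend on $W_l$, the bias lets $Z_\nu$ take every real value, and a product of nonzero analytic functions is nonzero. Induction gives $\partial_xZ_{l,i,b}\not\equiv0$ for all $l\ge1$.

The function $\dot Z_{j,i_0,b}$ is $1$ or an entry of $X_{j-1}$. The same induction gives $\dot Z_{l,i,b}\not\equiv0$ for $l>j$.

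For $\nu=(l,i_0,b)$ with $l\ge j$,

$$\partial_x\dot X_\nu=\sigma''(Z_\nu)\,\dot Z_\nu\,\partial_xZ_\nu+\sigma'(Z_\nu)\,\partial_x\dot Z_\nu .$$

Changing the bias of this neuron shifts $Z_\nu$ and leaves $\dot Z_\nu$, $\partial_xZ_\nu$ and $\partial_x\dot Z_\nu$ unchanged. Since $\sigma'$ and $\sigma''$ are linearly independent, $\partial_x\dot X_\nu\not\equiv0$.

For (G1), choose $\rho_{l,i,b}\ne0$ with $l>j$ maximal for this sample. Applying $\partial_x$ and differentiating in $W_l[i,i_0]$ leaves $\rho_{l,i,b}\,\partial_x\dot X_{l-1,i_0,b}\not\equiv0$.

For (G2), choose $\rho_{l+1,i,b}\lambda_{l,i',b}\ne0$ with $l$ maximal for this sample. Applying $\partial_x$ and differentiating in $W_{l+1}[i,i']$ leaves a nonzero multiple of $\psi'(Z_{l,i',b})\,\partial_xZ_{l,i',b}\not\equiv0$.

For (G3), choose $\lambda_{L,i,b}\ne0$. Differentiating in $y_b$ and $v_i$ leaves $-\lambda_{L,i,b}\,\psi'(Z_{L,i,b})\,\dot Z_{L,i,b}\not\equiv0$. ∎
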